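# A Short Proof of the Dual Predictor Theorem for a Network of Control Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramesh, Sandberg and Johansson proposed the dual predictor architecture for finite-horizon LQG control over a contention-based network. Their theorem states that its observer is the minimum mean-squared error (MMSE) estimator, that the controls have no dual effect, and that certainty equivalent control is optimal, with an explicit cost. We give a short, self-contained proof. Its central step reverses the sign of the noise after the last delivered packet, which leaves the controller's data unchanged and negates the observer error. The proof needs neither dynamic programming nor conditional densities. It covers any traffic that is driven by independent randomness and is affected by the loop only through its access requests. The same tools prove their dual effect theorem when the process noise is nonzero. Their non-equivalence theorem is false if read as a claim about every scheduler, and we give an exact criterion for their traffic-free setting.

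**Index Terms:** state-based schedulers, dual effect, certainty equivalence, networked control systems.

## I. Introduction

Suppose that several feedback loops send their sensor data over one contention-based channel. To limit collisions, each sensor runs a scheduler, which inspects the plant state and decides whether to request access. This complicates control in two ways. The controller may be able to provoke a transmission by moving the state, which is a dual effect in the sense of Bar-Shalom and Tse [2]. Also, a missing packet says something about the state, so the conditional state distribution is not Gaussian.

Ramesh, Sandberg and Johansson [1] addressed both difficulties with the *dual predictor architecture*, in which the sensor requests access when the controller's prediction is too far from the state. Their theorem on this architecture [1, Thm. 4.2] is the main result that we prove. Their argument passes through a Bellman recursion and the criterion of [2]. It asserts, without a derivation, that the undelivered noise has conditional mean zero.

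Related statements have since been proved in other settings. Molin and Hirche established certainty equivalence for event-triggered control [3]. They also showed that even triggers preserve symmetry, by a recursion for the conditional density of the error [4]. Soleymani et al. [5] combine a completed square with a value function, and show by induction that a missing packet contributes no correction to the estimate. Packet-erasure channels are treated in [6], and the zero-mean property serves as the definition of a symmetric policy in [7].

The first contribution of this paper is a short proof of the dual predictor theorem, under the network model (2) below. One reflection of the noise replaces the propagation of conditional distributions. The reflection leaves every access request unchanged, so traffic that reacts to the requests needs no additional argument. The idea of using symmetry belongs to [1], [4], and the sign change is the device of the classical reflection principle. The other two ingredients are standard: completion of squares [8] and subtraction of the known controls [2], [9].

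The second contribution is to derive the other two theorems of [1] from the same ingredients. With nonzero process noise, there is a dual effect exactly when the controls can change the deliveries. This proves [1, Thm. 3.1] and its converse. We cannot prove [1, Thm. 3.2] for every scheduler, or the "only if" part of [1, Cor. 3.3], because both have a counterexample. We prove an exact criterion for the former, and verify non-equivalence for the threshold scheduler used as an example in [1]. That certainty equivalence can be optimal despite a dual effect is known from [10], [11].

Section II sets up the model and two identities. Section III treats general schedulers, and Section IV proves the main theorem. Sections V–VII contain remarks, examples and conclusions.

## II. Preliminaries

We write $a_0^k=(a_0,\dots,a_k)$ and $\|v\|_M^2=v^TMv$. All policies are Borel maps, and random variables are identified when they agree almost surely.

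### A. Problem Formulation

We follow one loop of the network over the times $k=0,\dots,N-1$.

**Plant:** The state obeys
$$x_{k+1}=Ax_k+Bu_k+w_k. \tag{1}$$
The vectors $x_0,w_0,w_1,\dots$ are independent zero-mean Gaussians. The covariance of $x_0$ is $R_0$, and that of $w_k$ is $R_w$. We set $w_{-1}=x_0$.

**Scheduler:** The request $\gamma_k\in\{0,1\}$ is a function $f_k$ of $x_0^k$, $u_0^{k-1}$ and the past channel signals.

**Network:** The variable $\delta_k\in\{0,1\}$ indicates delivery. In [1], it results from contention between $\gamma_k$ and the traffic $n_k$ of other loops and sources. Let $\xi$ collect the initial states and noises of these other users, and all random draws of the access protocol. We assume that $\xi$ is independent of $(w_k)_{k\ge-1}$, and that our loop affects the other users only through its requests. Given $\xi$ and $\gamma_0^k$, the rest of the network then runs deterministically up to time $k$, so
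$$\delta_k=\rho_k(\gamma_0^k,\xi)\le\gamma_k \tag{2}$$
for some maps $\rho_k$. The traffic may have memory and may react to collisions, so it can be correlated with $x_k$. Equation (2) formalizes the network described in [1], and Section VI-C shows that some such condition is necessary. *No traffic* means $\delta_k=\gamma_k$.

**Controller:** The controller receives $\delta_k$ and $y_k=\delta_kx_k$. Its data $(\delta_0^k,y_0^k,u_0^{k-1})$ generate the $\sigma$-algebra $\mathcal I_k$, and $\mathcal I_{-1}$ is trivial. A policy $g$ chooses $u_k$ as a function of these data. The cost is
$$J(f,g)=\mathbb E\Big[\|x_N\|_{Q_0}^2+\sum_{k=0}^{N-1}\big(\|x_k\|_{Q_1}^2+\|u_k\|_{Q_2}^2\big)\Big],$$
with $Q_0,Q_1\succeq0$ and $Q_2\succ0$. We consider only controllers with square-integrable controls, since all others have infinite cost.

Every signal up to time $k$ is a function of $(\xi,w_{-1},\dots,w_{k-1})$, and is therefore independent of $w_k$.

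### B. Definitions and Properties

The MMSE estimate, its error and the error covariance are
$$\hat x_k=\mathbb E[x_k\mid\mathcal I_k],\qquad \tilde x_k=x_k-\hat x_k,\qquad P_k=\mathbb E[\tilde x_k\tilde x_k^T\mid\mathcal I_k].$$
The Riccati recursion starts from $S_N=Q_0$ and reads
$$\Gamma_k=Q_2+B^TS_{k+1}B,\quad L_k=\Gamma_k^{-1}B^TS_{k+1}A,\quad S_k=Q_1+A^TS_{k+1}A-L_k^T\Gamma_kL_k .$$
Expanding both sides shows that, for all $x$ and $u$,
$$\|x\|_{Q_1}^2+\|u\|_{Q_2}^2+\|Ax+Bu\|_{S_{k+1}}^2=\|x\|_{S_k}^2+\|u+L_kx\|_{\Gamma_k}^2. \tag{3}$$
Taking $u=-L_kx$ gives $S_k\succeq0$ inductively, so $\Gamma_k\succ0$.

**Definition 2.1.** Fix the scheduler.

- The schedule is *control-free* if $\delta_0^{N-1}$ is the same random vector under all controllers.
- There is *no dual effect of order* $r\ge2$ if each conditional moment $\mathbb E[\tilde x_{k,i}^{\,r}\mid\mathcal I_k]$ is the same random variable under all controllers [2].
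- The *certainty equivalent* (CE) controller is given by $u_k=-L_k\hat x_k$. This rule determines square-integrable controls $u_0,u_1,\dots$ uniquely, one after another.

Let $\bar x_k$ be the solution of (1) with $u\equiv0$.

**Lemma 2.1.** *For every scheduler and controller,*
$$\mathcal I_k=\sigma(\delta_s,\ \delta_s\bar x_s:\ 0\le s\le k),\qquad \tilde x_k=\bar x_k-\mathbb E[\bar x_k\mid\mathcal I_k].$$

*Proof:* The difference $x_k-\bar x_k$ is linear in $u_0^{k-1}$, so it is $\mathcal I_{k-1}$-measurable. This gives the second formula. It also gives
$$\mathcal I_k=\mathcal I_{k-1}\vee\sigma(\delta_k,\delta_kx_k)=\mathcal I_{k-1}\vee\sigma(\delta_k,\delta_k\bar x_k),$$
and the first formula follows by induction. ∎

**Lemma 2.2.** *Let $J_0=\operatorname{tr}(S_0R_0)+\sum_k\operatorname{tr}(S_{k+1}R_w)$. For every scheduler and controller,*
$$J=J_0+\sum_k\mathbb E\|u_k+L_kx_k\|_{\Gamma_k}^2, \tag{4}$$
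$$J=J_0+\sum_k\mathbb E\|L_k\tilde x_k\|_{\Gamma_k}^2+\sum_k\mathbb E\|u_k+L_k\hat x_k\|_{\Gamma_k}^2. \tag{5}$$

*Proof:* Since $w_k$ is independent of $(x_k,u_k)$,
$$\mathbb E\|Ax_k+Bu_k\|_{S_{k+1}}^2=\mathbb E\|x_{k+1}\|_{S_{k+1}}^2-\operatorname{tr}(S_{k+1}R_w).$$
Evaluate (3) at $(x_k,u_k)$, take expectations and sum over $k$. The terms in $S_k$ telescope, leaving (4). The error $\tilde x_k$ is orthogonal to the $\mathcal I_k$-measurable vector $u_k+L_k\hat x_k$, which gives (5). ∎

## III. Optimal Controller Design

This section applies the two lemmas to a general scheduler. The main theorem will use only Theorem 3.1(i) and Corollary 3.2.

### A. Dual Effect with State-based Scheduling

**Theorem 3.1.** *Consider the system (1)–(2), with or without traffic.*

1. *If the schedule is control-free, then $\mathcal I_k$ and $\tilde x_k$ are the same under all controllers, and there is no dual effect of any order.*
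2. *If the schedule is not control-free and $R_w\ne0$, then there is a dual effect of order 2.*

We refer to these parts as (i) and (ii).

*Proof:* Part (i) is immediate from Lemma 2.1. For (ii), we show that under every controller
$$\delta_k=\mathbf 1\{\operatorname{tr}P_k=0\},\qquad k\ge1. \tag{6}$$
On $\{\delta_k=1\}$ the state is known, so $P_k=0$. On $\{\delta_k=0\}$ we have $y_k=0$, so $\hat x_k$ agrees there with some $\mathcal I_{k-1}$-measurable vector $c$. On this event,
$$\tilde x_k=w_{k-1}+(Ax_{k-1}+Bu_{k-1}-c).$$
The bracket is independent of $w_{k-1}$, whose law has no atoms because $R_w\neq0$. Hence $\tilde x_k\ne0$ almost surely on $\{\delta_k=0\}$. But $\tilde x_k=0$ almost surely on $\{\operatorname{tr}P_k=0\}$, which proves (6).

No control precedes $\delta_0$. Two controllers with different schedules therefore differ in some $\delta_k$ with $k\ge1$, and by (6) they differ in $\operatorname{tr}P_k$. ∎

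Part (ii) is [1, Thm. 3.1 and Lemma 3.4], and (6) makes precise the observation behind the proof given there. The hypothesis in [1] that the scheduler depends non-trivially on the controls must be read as "not control-free", since the dual predictor also has the controls among its arguments. Some noise is necessary, as all errors vanish when $R_0=R_w=0$.

### B. Conditions for Certainty Equivalence

**Corollary 3.2.** *If the schedule is control-free, then the CE controller is the unique optimal controller. Its cost is $J_0+\sum_k\operatorname{tr}(L_k^T\Gamma_kL_k\,\mathbb EP_k)$.*

*Proof:* By Theorem 3.1(i), the first sum in (5) is the same for all controllers. The second sum is nonnegative, and vanishes exactly for the CE controller. ∎

### C. Equivalent Schedulers and Equivalent Systems

Assume that there is no traffic, and let $g^*$ be optimal for a scheduler $f$. Let $\tilde f$ be a scheduler that depends only on $(x_0,w_0^{k-1})$ and reproduces the schedule of $(f,g^*)$. Let $\tilde g$ be optimal for $\tilde f$. As in [1], the two systems are *equivalent in the sense of Witsenhausen* if they produce the same controls.

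**Theorem 3.3.** *In this setting, with $u_k^*$ and $\hat x_k^*$ the controls and estimates of $(f,g^*)$,*
$$J(f,g^*)-J(\tilde f,\tilde g)=\sum_k\mathbb E\|u_k^*+L_k\hat x_k^*\|_{\Gamma_k}^2 .$$
*The two systems are equivalent if and only if $g^*$ is certainty equivalent.*

*Proof:* The pairs $(f,g^*)$ and $(\tilde f,g^*)$ generate identical signals. The schedule of $\tilde f$ is control-free, so Corollary 3.2 identifies $\tilde g$ as its CE controller. This proves the second claim. For the first, subtract the two instances of (5) for $\tilde f$, whose first sums agree. ∎

Both outcomes occur, as Sections VI-A and VI-B show.

## IV. Closed-Loop System Architecture

We now return to the network (2) and prove the main theorem.

### A. Observer and Symmetric Scheduler

The observer predicts with the plant model and resets at each delivery. Starting from $z_{-1}=0$ and $u_{-1}=0$, it computes
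$$z_k=\delta_ky_k+(1-\delta_k)(Az_{k-1}+Bu_{k-1}). \tag{7}$$
The sensor uses acknowledgements to keep a copy of the observer and controller. It requests access according to
$$\gamma_k=\varphi(r_k),\qquad r_k=x_k-Az_{k-1}-Bu_{k-1}, \tag{8}$$
where $\varphi$ is an even function with values in $\{0,1\}$. Both (7) and (8) use the controls actually applied, so they are defined for every controller.

Put $e_k=x_k-z_k$ and $e_{-1}=0$. Subtracting the prediction from (1) gives the closed recursion
$$r_k=Ae_{k-1}+w_{k-1},\quad \gamma_k=\varphi(r_k),\quad \delta_k=\rho_k(\gamma_0^k,\xi),\quad e_k=(1-\delta_k)r_k. \tag{9}$$

**Proposition 4.1.** *For the system (1)–(2) with (7)–(8), the schedule is control-free, and $z_k=\hat x_k$ under every controller.*

*Proof:* No control appears in (9), which proves the first claim.

Fix a controller and a time $k$, and set $\delta_{-1}=1$. The events
$$E_t=\{\delta_t=1,\ \delta_{t+1}=\dots=\delta_k=0\},\qquad -1\le t\le k,$$
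partition the sample space by the time of the last delivery. Fix $t$, and let $T$ be the reflection
$$w_s\mapsto-w_s\quad\text{for all } s\ge t,$$
which leaves $\xi$ and the earlier noise unchanged. By independence and symmetry, $T$ preserves the probability law.

The reflection changes no signal up to time $t$. On $\{\delta_t=1\}$ we have $e_t=0$. Reading (9) forward from there, $T$ negates $r_s$ and $e_s$, and preserves $\gamma_s$ and $\delta_s$, for all $s>t$. Thus $E_t$ is invariant under $T$. On $E_t$ the controller's data at time $k$ are also invariant, because $y_{t+1}=\dots=y_k=0$ and the controls are functions of what was received.

So, for every bounded function $h$ of these data, $T$ negates the integrable vector $h\,e_k\mathbf 1_{E_t}$. Its mean is therefore zero. Summing over $t$ gives $\mathbb E[e_k\mid\mathcal I_k]=0$. Since $z_k$ is $\mathcal I_k$-measurable, $z_k=\hat x_k$. ∎

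### B. The Dual Predictor Architecture

The architecture of [1] consists of the observer (7), the scheduler (8) with $\varphi(r)=\mathbf 1\{|r|^2>\epsilon\}$, and the control law $u_k=-L_kz_k$.

**Theorem 4.2.** *Consider the plant (1) on the network (2), with the observer (7) and the scheduler (8) for any even $\varphi$. In particular, this includes the dual predictor with any threshold $\epsilon$. Then:*

*(i) The observer output $z_k$ is the MMSE estimate of $x_k$, under every controller.*

*(ii) There is no dual effect of any order.*

*(iii) The Certainty Equivalence Principle holds, and $u_k=-L_kz_k$ is the unique optimal controller.*

*(iv) The optimal cost is*
$$J_{\rm DP}=\operatorname{tr}(S_0R_0)+\sum_{k=0}^{N-1}\operatorname{tr}\Big(S_{k+1}R_w+L_k^T(Q_2+B^TS_{k+1}B)L_k\,\mathbb EP_k\Big).$$

*Proof:* Proposition 4.1 gives (i) and shows that the schedule is control-free. Theorem 3.1(i) then gives (ii). Corollary 3.2, with $\hat x_k=z_k$, gives (iii) and (iv). ∎

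This is the cost formula of [1], with prior mean $0$ and prior covariance $R_0$. Since $P_k$ is random, we have written out the expectation that is implicit there.

## V. Extensions and Discussions

**Other noise distributions:** The proof of Theorem 4.2 uses only that the $w_k$, $k\ge-1$, are independent, square-integrable and symmetric in law. The theorem thus holds for all such noise, including discrete noise, with (ii) restricted to the orders for which the moments exist.

**The role of the traffic:** When the traffic has memory, earlier packets can carry information about the present congestion. They then affect what a missing packet says about the size of the error. A calculation of the conditional distribution would have to track this dependence. The reflection avoids it by holding $\xi$, all requests and all packets received so far fixed.

## VI. Examples

The three examples below mark the limits of the results. All plants are scalar, with $A=a$ and $B=b$.

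### A. A Threshold Scheduler without Equivalence

Let $ab\ne0$, $Q_0>0$, $R_w>0$ and $N\ge2$, with no traffic and $\gamma_k=\mathbf 1\{x_k\ge\theta\}$. The case $N=2$ is studied in [1] through a first-order condition. We show for every $N\ge2$ that the CE controller is not optimal.

Run the CE controller, and write $X=x_{N-1}=m+w_{N-2}$, where $m=ax_{N-2}+bu_{N-2}$. On $\{X<\theta\}$, the estimate of $X$ is
$$c=\frac{\mathbb E[X\mathbf 1\{X<\theta\}\mid\mathcal I_{N-2}]}{\mathbb P(X<\theta\mid\mathcal I_{N-2})}<\theta .$$
For $v>0$, add $v/b$ to $u_{N-2}$, which moves $X$ to $X+v$. At the last step apply $-L_{N-1}(X+v)$ if the packet arrives, and $-L_{N-1}(c+v)$ otherwise. By (4) and $\mathbb E\tilde x_{N-2}=0$, the cost changes by
$$\frac{\Gamma_{N-2}}{b^2}\,v^2-\Gamma_{N-1}L_{N-1}^2\,\mathbb E\int_{\theta-v}^{\theta}(s-c)^2p(s-m)\,ds,$$
where $p$ is the density of $w_{N-2}$. By Fatou's lemma, the last expectation divided by $v$ has lower limit at least $\mathbb E[(\theta-c)^2p(\theta-m)]>0$ as $v\downarrow0$. Since $L_{N-1}\ne0$, the cost decreases for small $v$.

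By Theorem 3.3, the two systems are not equivalent for any optimal $g^*$. Such a $g^*$ exists, for instance, when $N=2$ and $R_0=0$. In that case $u_0$ is a number, and the cost minimized over $u_1$ is continuous and coercive in $u_0$.

### B. A Dual Effect with Equivalence

Let $a=b=1$, $N=2$ and $R_0,R_w>0$, with no traffic, and take
$$\gamma_0=1,\qquad \gamma_1=\mathbf 1\{u_0x_0\le0\}.$$
Since $L_0\ge0$, the control $u_0=-L_0x_0$ causes the second packet to be delivered. The CE controller therefore applies $u_k=-L_kx_k$ at both steps. It attains the lower bound $J_0$ in (4), whatever the weights, and the two systems of Theorem 3.3 are equivalent.

However, $u_0=x_0$ suppresses the second packet almost surely, so there is a dual effect by Theorem 3.1(ii). Hence the "only if" part of [1, Cor. 3.3] fails. Likewise, [1, Thm. 3.2] can only assert that equivalence *may* fail, which Section VI-A proves.

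### C. Traffic that Observes the State

Use the dual predictor with $R_0>0$ and $\epsilon\ge0$. Suppose that, contrary to (2), the traffic blocks the channel at time $0$ exactly when $x_0>0$. Then $\delta_0=0$ exactly when $x_0\ge-\sqrt\epsilon$. On this event $z_0=0$, whereas $\hat x_0=\mathbb E[x_0\mid x_0\ge-\sqrt\epsilon]>0$. Thus Theorem 4.2(i) fails for an arbitrary traffic indicator, even one that is independent of the current process noise.

## VII. Conclusions

On a network of the form (2), the dual predictor theorem follows from two features of the recursion (9). It contains no control, so the controller cannot influence its information, and a completed square identifies the optimal law. It is also odd in the noise that follows a delivery, so the model-based prediction is the conditional mean. Evaluating $\mathbb EP_k$ for a given access protocol is a separate problem, which we have not addressed.
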